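\documentclass[aps,pra,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{\Large The information-theoretic twin paradox for a quantized light beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jarett and Cover conjectured that the twin who travels, and ages less, is also the less efficient transmitter of information. We study this question for a quantum field. Alice and Bob, in smooth and periodically repeated motion, signal to each other with the same average power over a beam with one transverse mode and unlimited bandwidth. Their receivers are equally lossy and are coupled to heat baths of equal temperature. We derive a closed expression for the classical capacity of this channel that includes particle creation by acceleration. It is an upper bound at every power, is asymptotically exact at high power, and is exact whenever the map from emission times to reception times extends conformally between two explicit strips. At zero temperature this condition is also necessary. It follows that at high power the difference of the two capacities tends to a multiple of $\gamma-1/\gamma$, where $\gamma$ is the ratio of the twins' ages and the multiple does not depend on the motion. Thus, at any positive temperature and sufficiently high power, the older twin is the better transmitter, even if both twins accelerate. At zero temperature this fails: on explicit trips, some of them at constant speed, the traveler is the better transmitter at all sufficiently high powers.
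\end{abstract}

\keywords{twin paradox, channel capacity, bosonic channel, Unruh effect, univalent functions}

\maketitle

\section{Introduction}

Power, bandwidth and noise temperature are all measured with a clock. When a transmitter and a receiver carry clocks that disagree, the capacity of the link between them therefore depends on the direction in which it is used. Jarett and Cover \cite{jc} examined this effect for the twins of special relativity. They conjectured that, with identical equipment, the stay-at-home twin can always send more bits per second than the traveler. Kova\v{c}evi\'c, Pinelis and Kountouris \cite{kpk} proved this for constant speed and sufficiently high power. More recently, Li, Chen, Uysal and Skoglund \cite{li} showed that on every closed trip the traveler receives stochastically larger Doppler factors than his twin, and with them more bits and fresher information.

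In these works the signal is classical, and the motion enters only through the instantaneous Doppler factor. The ultimate limits of communication by light are quantum-mechanical \cite{lebedev,caves}, however, and a quantum field also responds to the rate at which the Doppler factor changes. Observers in relative acceleration do not even agree on which state is the vacuum \cite{unruh,fulling}. We ask what the capacity between the twins is when this is taken into account, and whether the older twin keeps her advantage.

\textit{Results:}
We consider a beam with one transverse mode and unlimited bandwidth, a lossy receiver at temperature $\Theta$, and an arbitrary smooth, periodically repeated motion. Theorem~\ref{thm:capacity} gives a closed expression that bounds the capacity at every power $P$ and agrees with it up to $o(P^{-1/2})$. For real-analytic motion it is exact above a finite power, and at $\Theta=0$ we determine precisely when it is exact. Two consequences follow. For $\Theta>0$ and sufficiently high power, the older twin has the larger capacity, by an amount whose limit depends on the motion only through the ratio of the ages (Theorem~\ref{thm:age}). Neither twin needs to be inertial for this. For $\Theta=0$ the asymmetry is due to particle creation alone, and it can favor the traveler, even at constant speed (Theorem~\ref{thm:reversal}).

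\textit{Relevance and context:}
For terminals at rest, broadband quantum capacities were obtained in \cite{lebedev,caves,lossy}. Capacities under acceleration have been studied for selected field modes and for two-level detectors; see, e.g., \cite{bradler,jonsson,good}. We are not aware of an earlier capacity formula for all the frequency modes of a beam along a general trajectory. The difficulty is that the motion couples infinitely many modes, so the recent solution for products of single-mode Gaussian channels \cite{adesso} does not directly apply. We rely on the minimum output entropy theorem of Giovannetti, Holevo and Garc\'ia-Patr\'on \cite{ghg}. We also use the principle, due to Holevo \cite{holevo} (see \cite{schafer} for one mode), that the capacity of such a channel is the difference of the largest and smallest output entropies when a certain inequality between covariance matrices holds. The technical contribution here is to identify that inequality with a conformal embedding property of the motion, to prove its necessity at zero temperature, and to bound the loss at high power when it fails.

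\section{Model description and problem formulation}

We set $\hbar=k_B=c=1$ and measure information in nats.

\subsection{The twins and their clock maps}

Suppose that light emitted at the transmitter's proper time $t$ arrives at the receiver's proper time $f(t)$. The Doppler factor is then $\alpha=1/f'$. As in \cite{jc,kpk}, the motion is known in advance and the beam is perfectly aimed, so propagation has no effect other than this change of time. Since capacity is an asymptotic notion, we let the trip be repeated periodically. Accordingly, a \emph{clock map} is a $C^\infty$ function $f\colon\mathbb{R}\to\mathbb{R}$ whose derivative is positive and periodic. The period is denoted by $T$, and the average over a period by $\av{\cdot}$.

Let one trip last $T_A$ for Alice and $T_B$ for Bob, and put $\gamma\coloneqq T_A/T_B$. The clock maps $f_A$, from Alice to Bob, and $f_B$, from Bob to Alice, satisfy
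\begin{equation}
\label{eq:means}
 \av{f_A'}=1/\gamma,\qquad \av{f_B'}=\gamma .
\end{equation}
Nothing else is assumed about them, so they may describe two accelerated observers, or observers in a gravitational field. In the usual scenario Alice rests at the origin of Minkowski space. If $t(\tau)$ and $r(\tau)$ are Bob's coordinate time and distance from her at his proper time $\tau$, then
\begin{equation}
\label{eq:uv}
 f_A^{-1}(\tau)=t(\tau)-r(\tau),\qquad f_B(\tau)=t(\tau)+r(\tau).
\end{equation}

\subsection{Communication model -- relativistic thermal-loss channel}

Following the standard treatment of broadband channels \cite{caves,lossy}, we quantize the beam in a long time window with periodic boundary conditions. The window consists of $n$ trips and has length $L=nT$ for the transmitter. The field amplitude $J(t)$ has no constant Fourier component. For smooth real $L$-periodic functions $h$, the observables $J(h)=\int_0^L hJ\,dt$ satisfy
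\begin{equation}
\label{eq:ccr}
 [J(h_1),J(h_2)]=\frac{i}{2}\int_0^L h_1\,dh_2 .
\end{equation}
At time $f(t)$ the receiver sees the amplitude $\alpha(t)J(t)$. Integrating this amplitude against $h\circ f^{-1}$ gives the same observable $J(h)$.

Each clock splits the field into modes in its own way. For a clock map $f$, let $L_f\coloneqq\av{f'}L$ and $\omega_k^f\coloneqq2\pi k/L_f$, and let $h_k^f\coloneqq L_f^{-1}\int_0^{L_f}h(f^{-1}(\tau))e^{-i\omega_k^f\tau}d\tau$. The annihilation operators and the Hamiltonian of this clock are defined by
\begin{equation}
 J(h)=\sum_{k\geqslant1}\sqrt{\pi k}\,\big(h_k^fa_k^f+\overline{h_k^f}\,a_k^{f\dagger}\big),
 \qquad
 H^f\coloneqq\sum_{k\geqslant1}\omega_k^f\,a_k^{f\dagger}a_k^f .
\end{equation}
The Fock representations belonging to different clocks are unitarily equivalent \cite{segal}, so all these operators act on one Hilbert space. The Gibbs state $\rho_\theta^f$ of $H^f$ at temperature $\theta\geqslant0$ is the centered Gaussian state in which $J(h)$ has variance
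\begin{equation}
\label{eq:V}
 V_\theta^f(h)=\sum_{k\geqslant1}\pi k\,|h_k^f|^2\coth\frac{\omega_k^f}{2\theta}.
\end{equation}
For $\theta=0$ the last factor is $1$. We omit the superscript for the transmitter's own clock, $f(t)=t$.

The receiver has efficiency $\eta\in(0,1)$, and the lost part of the beam is replaced by radiation that is thermal at temperature $\Theta\geqslant0$ according to the receiver's clock. The channel $\Lambda$ is thus
\begin{equation}
\label{eq:channel}
 J_{\rm out}=\sqrt{\eta}\,J+\sqrt{1-\eta}\,J_{\rm bath},
\end{equation}
where $J_{\rm bath}$ is an independent copy of the field in the state $\rho_\Theta^f$. The transmitter may prepare any states whose average energy, measured by its own Hamiltonian $H$, is at most $PL$ per window. The receiver may perform any measurement on the output.

By the energy-constrained coding theorem \cite[Ch.~11]{book}, the capacity per unit of the transmitter's time is
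\begin{equation}
\label{eq:hsw}
 C^{(n)}=\lim_{m\to\infty}\frac{1}{mL}\sup\big\{S(\bar\rho)-\E\,S(\rho_x)\big\}.
\end{equation}
Here $S$ is the von Neumann entropy and the supremum is over ensembles, possibly continuous, of inputs to $\Lambda^{\otimes m}$ with mean total energy at most $mPL$. The output for the letter $x$ is $\rho_x$, and $\bar\rho=\E\rho_x$. (The coding theorem requires the output entropy to be bounded under the constraint, which follows from Lemma~\ref{lem:energy} below.) We define
\begin{equation}
 C\coloneqq\limsup_{n\to\infty}C^{(n)} .
\end{equation}
All our lower bounds hold for the limit inferior as well.

\subsection{The Jarett--Cover inequality}

Let the twins have the same $P$, $\eta$ and $\Theta$, and let $C_A$ and $C_B$ be the capacities for the clock maps $f_A$ and $f_B$. The counterpart of the conjecture of \cite{jc} in this model is the inequality $C_A>C_B$ for the scenario \eqref{eq:uv}. It says that Alice spends less energy per nat, $P/C$, than Bob. More generally, one may ask whether $\gamma>1$ implies $C_A>C_B$ for an arbitrary pair of observers.

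\section{The capacity and the asymmetry between the twins}

For a clock map $f$, define
\begin{equation}
\label{eq:N}
 \Delta_f\coloneqq\frac{1}{48\pi}\Big\langle\Big(\frac{f''}{f'}\Big)^{2}\Big\rangle,
 \qquad
 N\coloneqq\frac{\pi}{12}\Theta^2\av{f'^2}+\Delta_f ,
\end{equation}
and define the ``water level'' $\lambda>0$ by
\begin{equation}
\label{eq:lambda}
 \frac{\pi}{12}\lambda^2=\eta P+(1-\eta)N .
\end{equation}
With $g(x)\coloneqq(1+x)\ln(1+x)-x\ln x$, put
\begin{equation}
 s(\eta)\coloneqq\frac{1}{2\pi}\int_0^\infty g\Big(\frac{1-\eta}{e^x-1}\Big)\,dx\;>\;0 .
\end{equation}
Finally, let $\Sigma_\theta\coloneqq\{z\in\mathbb{C}:|\operatorname{Im}z|<1/(2\theta)\}$, with $\Sigma_0\coloneqq\mathbb{C}$.

\begin{theorem}
\label{thm:capacity}
Let $f$ be a clock map, $\eta\in(0,1)$, $\Theta\geqslant0$, $P>0$, and
\begin{equation}
\label{eq:Cstar}
 C^*\coloneqq\sqrt{\frac{\pi}{3}\big(\eta P+(1-\eta)N\big)}-s(\eta)\,\Theta\,\av{f'}
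 =\frac{\pi\lambda}{6}-s(\eta)\,\Theta\,\av{f'} .
\end{equation}
\begin{enumerate}
\item[(i)] We have $C\leqslant C^*$, and $C^*-C=o(P^{-1/2})$ as $P\to\infty$.
\item[(ii)] If $f$ extends to an injective holomorphic map of $\Sigma_\lambda$ into $\Sigma_\Theta$, then $C=C^*$. For real-analytic $f$ there is a constant $\lambda_0(f)$ such that this holds whenever $\lambda\geqslant\max\{\lambda_0(f),\,2\Theta\max f'\}$.
\item[(iii)] If $\Theta=0$ and $f$ has no injective holomorphic extension to $\Sigma_\lambda$, then $C<C^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\Theta_U\coloneqq|d\ln\alpha/d\tau|/(2\pi)$, where $\tau$ is the receiver's time. For a receiver moving radially with respect to an inertial transmitter, this is the Unruh temperature of its proper acceleration. Then $N=\frac{\pi}{12}\av{(\Theta^2+\Theta_U^2)/\alpha^2}$. Thermal and Unruh radiation therefore add to the first term of \eqref{eq:Cstar} in the same way, but only thermal radiation appears in the second. The created particles are in a pure squeezed state, to which the transmitter can adapt its signals.

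By the Schwarz--Pick lemma, the condition in (ii) implies $\lambda\geqslant\max_t\Theta/\alpha(t)$, which has the form of the high-power assumption in \cite{kpk}. As an example, take $\Theta=0$ and $f(t)=t+\epsilon\sin t$ with $0<\epsilon<1$. Then $\operatorname{Re}f'>0$ for $|\operatorname{Im}z|<\operatorname{arcosh}(1/\epsilon)$, and $f'$ has a zero on the boundary of this strip. Hence $C=C^*$ if and only if $2\lambda\operatorname{arcosh}(1/\epsilon)\geqslant1$.
\end{remark}

Before proving Theorem~\ref{thm:capacity}, we derive its consequences for the twins. Subscripts $A$ and $B$ refer to the transmitter.

\begin{theorem}
\label{thm:age}
For any clock maps satisfying \eqref{eq:means}, any $\eta\in(0,1)$ and any $\Theta\geqslant0$, as $P\to\infty$,
\begin{equation}
\label{eq:age}
 C_A-C_B=s(\eta)\,\Theta\Big(\gamma-\frac1\gamma\Big)
 +(1-\eta)\sqrt{\frac{\pi}{12\eta P}}\,(N_A-N_B)+o(P^{-1/2}).
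\end{equation}
In particular, if $\Theta>0$ and $\gamma>1$, then $C_A>C_B$ for all sufficiently large $P$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:capacity}(i) in both directions, use \eqref{eq:means}, and expand the square roots.
\end{proof}

The first term of \eqref{eq:age} has a simple meaning. At high power, the transmitter gains a fixed number of nats per second of its own time, while the noise removes a fixed number of nats per second of the \emph{receiver's} time. The older twin transmits to a receiver for which fewer seconds elapse. When $\Theta=0$ this term is absent, and the next one can have the opposite sign.

\begin{theorem}
\label{thm:reversal}
Let $\eta\in(0,1)$, let Alice be at rest in Minkowski space, and let Bob move in one of the following ways:
\begin{enumerate}
\item[(a)] along a straight line, starting from Alice, with rapidity $w(\tau)=w_0\sin\Omega\tau$, where $w_0,\Omega>0$ are arbitrary;
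\item[(b)] along a circle at any constant speed $\beta\in(0,1)$, with Alice in the plane of the circle, off its center but sufficiently close to the center.
\end{enumerate}
Then $\gamma>1$, but for every sufficiently large $P$ there is $\Theta_0(P)>0$ such that $C_B>C_A$ whenever $0\leqslant\Theta<\Theta_0(P)$.
\end{theorem}

\begin{proof}
In both cases $t(\tau)$ and $r(\tau)$ are real-analytic, and hence so are the clock maps. By Theorem~\ref{thm:capacity}(ii), both capacities are given by \eqref{eq:Cstar} when $P$ is large and $\Theta$ is small. This expression is continuous in $\Theta$, so it suffices to show that $\Delta_B>\Delta_A$. Write $u=t-r$ and $v=t+r$. Let dots and averages refer to Bob's time. By \eqref{eq:uv} and a change of variables,
\begin{equation}
\label{eq:DeltaAB}
 48\pi\Delta_A=\frac1\gamma\Big\langle\frac{\ddot u^2}{\dot u^3}\Big\rangle,
 \qquad
 48\pi\Delta_B=\Big\langle\frac{\ddot v^2}{\dot v^2}\Big\rangle .
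\end{equation}

(a) Here $r=\int_0^\tau\sinh w$ is nonnegative and vanishes at the multiples of $T_B=2\pi/\Omega$. We have $\dot u=e^{-w}$ and $\dot v=e^{w}$. In terms of the modified Bessel functions, $\gamma=\av{\cosh w}=I_0(w_0)$ and $\av{e^w\cos^2\Omega\tau}=I_1(w_0)/w_0$. Therefore
\begin{equation}
 \frac{\Delta_A}{\Delta_B}=\frac{\av{\dot w^2e^w}}{\gamma\av{\dot w^2}}
 =\frac{2I_1(w_0)}{w_0I_0(w_0)}=1-\frac{I_2(w_0)}{I_0(w_0)}<1 .
\end{equation}

(b) Here $\gamma=(1-\beta^2)^{-1/2}$, $\dot u=\gamma(1-\beta_r)$ and $\dot v=\gamma(1+\beta_r)$, where $\beta_r=dr/dt$. By \eqref{eq:DeltaAB},
\begin{equation}
 48\pi(\Delta_B-\Delta_A)=\Big\langle\dot\beta_r^2\Big(\frac{1}{(1+\beta_r)^2}-\frac{1}{\gamma^2(1-\beta_r)^3}\Big)\Big\rangle .
\end{equation}
As Alice approaches the center, $\beta_r\to0$ uniformly, so the inner bracket becomes positive everywhere. Since she is off the center, $\beta_r$ is not constant, and the average is positive.
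\end{proof}

\begin{remark}
Each twin's energy is counted from that twin's own ground state. If Bob's energy were counted from Alice's vacuum instead, his budget would increase from $P$ to $P+\Delta_B$, by Lemma~\ref{lem:energy}. This would leave the first term of \eqref{eq:age} unchanged and would enlarge his advantage in Theorem~\ref{thm:reversal}.
\end{remark}

\section{Proof of the capacity theorem}

Throughout this section, $o(1)$ refers to $n\to\infty$ with the other parameters fixed. It is uniform in $m$ and in the input ensemble.

\subsection{Auxiliary results}

In the receiver's modes, $\Lambda$ is a product of single-mode thermal attenuators. The state $\sigma\coloneqq\Lambda(\rho_0^f)$ is thus a product of thermal states with mean photon numbers $(1-\eta)/(e^{\omega_k^f/\Theta}-1)$. Convergence of the Riemann sums of monotone integrable functions gives
\begin{equation}
\label{eq:riemann}
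 \frac{\tr\rho_\theta H}{L}\to\frac{\pi\theta^2}{12},\qquad
 \frac{S(\rho_\theta)}{L}\to\frac{\pi\theta}{6},\qquad
 \frac{S(\sigma)}{L}\to s(\eta)\,\Theta\,\av{f'} .
\end{equation}
We write $D$ for the relative entropy. For any clock, any $\theta>0$ and any state $\rho$ of finite energy,
\begin{equation}
\label{eq:gibbs}
 S(\rho)=S(\rho_\theta^f)+\frac1\theta\tr(\rho-\rho_\theta^f)H^f-D(\rho\,\|\,\rho_\theta^f).
\end{equation}

The first lemma is the familiar Schwarzian anomaly \cite{fulling,flanagan}. We include its proof in our normalization.

\begin{lemma}
\label{lem:energy}
For every clock map $f$ and every $\theta\geqslant0$,
\begin{equation}
\label{eq:energy}
 \frac1L\tr\rho_\theta^fH=\Delta_f+\frac{\pi}{12}\theta^2\av{f'^2}+o(1).
\end{equation}
Moreover, $\tr\rho H<\infty$ implies $\tr\rho H^f<\infty$.
\end{lemma}

\begin{proof}
Summing over the modes, the two-point function of $\rho_0^f$ is
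\begin{equation}
\label{eq:twopoint}
 \tr\rho_0^fJ(t_1)J(t_2)=-\frac{\pi}{4L_f^2}\,\frac{f'(t_1)f'(t_2)}{\sin^2\!\big(\pi(f(t_1)-f(t_2)-i0)/L_f\big)} .
\end{equation}
Subtracting the same expression for $\rho_0$ gives the normally ordered two-point function. It is smooth, and its integral along the diagonal is $\tr\rho_0^fH$. By Taylor expansion, its value on the diagonal is
\begin{equation}
 -\frac{1}{24\pi}\Big[\Big(\frac{f''}{f'}\Big)'-\frac12\Big(\frac{f''}{f'}\Big)^2\Big]+O(L^{-2}),
\end{equation}
whose average is $\Delta_f+o(1)$. At temperature $\theta$ the diagonal acquires the additional term $f'(t)^2\tr(\rho_\theta^fH^f)/L_f$. Together with \eqref{eq:riemann}, this proves \eqref{eq:energy}.

For the last claim, let $J^+$ be the annihilation part of $J$ for the transmitter's clock, so that $\langle\psi|H|\psi\rangle=2\int_0^L\|J^+(t)\psi\|^2dt$. Write $a_k^f=A_k+B_k^\dagger$, where $A_k$ and $B_k$ are $(2/(L_f\omega_k^f))^{1/2}\int_0^Le^{\pm i\omega_k^ff(t)}J^+(t)\,dt$. For a unit vector $\psi$,
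\[
 \|a_k^f\psi\|^2\leqslant2\|A_k\psi\|^2+2\|B_k\psi\|^2+2[B_k,B_k^\dagger].
\]
Multiply by $\omega_k^f$, sum over $k$, and use Parseval's identity in the variable $f(t)$. The result is $\langle\psi|H^f|\psi\rangle\leqslant2(\max\alpha)\langle\psi|H|\psi\rangle+2\tr\rho_0H^f$. The last term is finite by the first part of the proof, applied to $f^{-1}$.
\end{proof}

\begin{lemma}
\label{lem:moe}
Let a channel $\Phi$ act on each mode of a clock $f$ as a phase-insensitive thermal attenuator or additive Gaussian noise channel, and suppose that $\tr\Phi(\rho_0^f)H^f<\infty$. Then $S(\Phi^{\otimes m}(\rho))\geqslant mS(\Phi(\rho_0^f))$ for every state $\rho$ of finite total $H^f$-energy.
\end{lemma}

\begin{proof}
For finitely many modes this is the theorem of \cite{ghg}: among states with finite second moments, the vacuum minimizes the output entropy of any product of such channels. Apply it to the modes $k\leqslant K$. By the Araki--Lieb inequality, the entropy of the whole output is at least the entropy of these modes minus that of the remaining ones. Let $H_{>K}$ be the Hamiltonian of the remaining modes. Their entropy is at most the mean of $H_{>K}$ plus $\ln\tr e^{-H_{>K}}$. Both terms tend to $0$ as $K\to\infty$, because the output has finite energy.
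\end{proof}

The next lemma is where conformal maps enter. Its proof uses the Dirichlet principle, in the manner of Nehari's derivation of inequalities for univalent functions \cite{nehari}.

\begin{lemma}
\label{lem:conformal}
Let $\nu>0$ and $\theta\geqslant0$. If $f$ extends to an injective holomorphic map of $\Sigma_\nu$ into $\Sigma_\theta$, then $V_\nu\geqslant V_\theta^f$ for every $n$. For real-analytic $f$ there is $\lambda_0(f)$ such that the hypothesis holds whenever $\nu\geqslant\max\{\lambda_0(f),\,2\theta\max f'\}$.
\end{lemma}

\begin{proof}
Let $\mathcal{Z}_\theta^f$ be the cylinder $\{0\leqslant\operatorname{Im}z<1/(2\theta)\}/L_f\mathbb{Z}$. Consider the smooth real functions $U$ on it whose restriction to the real circle has Fourier coefficients $U_k$. By separation of variables, their least Dirichlet integral is $4\pi\sum_{k\geqslant1}k|U_k|^2\tanh(\omega_k^f/2\theta)$. Along the real circle,
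\[
 \oint(h\circ f^{-1})\,dU=4\pi\sum_{k\geqslant1}k\operatorname{Im}\big(h_k^f\,\overline{U_k}\big).
\]
Maximizing over each $U_k$ and comparing with \eqref{eq:V}, we obtain
\begin{equation}
\label{eq:variational}
 V_\theta^f(h)=\sup_U\Big\{\oint(h\circ f^{-1})\,dU-\iint_{\mathcal{Z}_\theta^f}|\nabla U|^2\Big\}.
\end{equation}

The extension of $f$ is injective and maps $\mathbb{R}$ increasingly onto $\mathbb{R}$. It therefore maps the upper half of $\Sigma_\nu$ into the upper half of $\Sigma_\theta$. It also satisfies $f(z+L)=f(z)+L_f$, so it induces a conformal injection $\mathcal{Z}_\nu\to\mathcal{Z}_\theta^f$. Given $U$ in \eqref{eq:variational}, use $U\circ f$ in the same formula for $V_\nu(h)$. The boundary term is unchanged. By conformal invariance, the Dirichlet integral of $U\circ f$ is that of $U$ over a subset of $\mathcal{Z}_\theta^f$. Hence $V_\nu(h)\geqslant V_\theta^f(h)$.

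If $f$ is real-analytic, then by periodicity it extends to a strip $\Sigma_{\lambda_0}$ on which $\operatorname{Re}f'>0$ and $|f'|\leqslant2\max_{\mathbb{R}}f'$. The first inequality makes $f$ injective, since the strip is convex. The second gives $|\operatorname{Im}f(z)|\leqslant2(\max_{\mathbb{R}}f')|\operatorname{Im}z|$, and the last claim follows.
\end{proof}

\subsection{The upper bound}

Take any admissible ensemble in \eqref{eq:hsw}. Relation \eqref{eq:channel} holds mode by mode for the transmitter's clock too, and the bath is centered. By Lemma~\ref{lem:energy}, the total $H$-energy of $\bar\rho$ is therefore at most
\[
 mL\big(\eta P+(1-\eta)N+o(1)\big)=mL\big(\pi\lambda^2/12+o(1)\big).
\]
Now \eqref{eq:riemann} and \eqref{eq:gibbs} give
\begin{equation}
\label{eq:converse}
 \frac{S(\bar\rho)-\E\,S(\rho_x)}{mL}\leqslant\frac{\pi\lambda}{6}+o(1)-\frac{D(\bar\rho\,\|\,\rho_\lambda^{\otimes m})+\E\,S(\rho_x)}{mL}.
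\end{equation}
By Lemmas~\ref{lem:energy} and \ref{lem:moe}, $S(\rho_x)\geqslant mS(\sigma)$ almost surely. Since $D\geqslant0$, it follows from \eqref{eq:riemann} that $C\leqslant C^*$.

\subsection{Achievability: proof of (ii)}

For a continuous quadratic form $M$ on test functions modulo constants, let $e(M)$ be the sum of its values on the orthonormal basis $\sqrt{2/L}\cos\omega_kt$, $\sqrt{2/L}\sin\omega_kt$, $k\geqslant1$. A centered state with covariance $V$ has energy $e(V-V_0)$.

Call $M$ a \emph{noise form} if $M\geqslant0$ and $e(M)<\infty$. It is then the covariance of a centered Gaussian random function $\xi\in L^2[0,L]$ with zero integral and $\E\|\xi\|^2=e(M)$. Let $\mathcal{N}_M$ be the channel that applies the random unitary displacement $J\mapsto J+\xi$. It adds $M$ to the covariance of a Gaussian state and $e(M)$ to its energy. By concavity, it does not decrease the entropy.

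Let the transmitter prepare the \emph{receiver's} vacuum $\rho_0^f$ and displace it by $\xi/\sqrt\eta$. Every output is then unitarily equivalent to $\sigma$, and the average output is $\mathcal{N}_M(\sigma)$. The mean input energy is $L(\Delta_f+o(1))+e(M)/\eta$. An excess power of $o(1)$ can be removed by sending $\rho_0$ in a vanishing fraction of the windows. Thus, for any sequence of noise forms,
\begin{equation}
\label{eq:code}
 \frac{e(M)}{L}\leqslant\eta(P-\Delta_f)+o(1)
 \quad\Longrightarrow\quad
 \liminf_{n\to\infty}C^{(n)}\geqslant\liminf_{n\to\infty}\frac{S(\mathcal{N}_M(\sigma))}{L}-s(\eta)\,\Theta\,\av{f'} .
\end{equation}

Put $R^f\coloneqq V_\Theta^f-V_0^f\geqslant0$, so that $\sigma$ has covariance $V_0^f+(1-\eta)R^f$. Under the hypothesis of (ii), Lemma~\ref{lem:conformal} gives
\begin{equation}
\label{eq:M}
 M\coloneqq V_\lambda-V_0^f-(1-\eta)R^f\geqslant V_\lambda-V_\Theta^f\geqslant0 .
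\end{equation}
By \eqref{eq:lambda} and Lemma~\ref{lem:energy}, $e(M)/L=\eta(P-\Delta_f)+o(1)$. Moreover $\mathcal{N}_M(\sigma)=\rho_\lambda$, since these centered Gaussian states have the same covariance. Hence \eqref{eq:code} and \eqref{eq:riemann} yield $C\geqslant C^*$. The statement about analytic maps is contained in Lemma~\ref{lem:conformal}. \qed

\subsection{Smooth motion: end of the proof of (i)}

If $f$ is not analytic, the form \eqref{eq:M} need not be positive at any power. We keep the state $\rho_0^f$ and take the modulation from a nearby analytic clock. Fix $\varepsilon\in(0,1)$. The constants $c_1,c_2,\dots$ below depend only on $f$, $\eta$ and $\Theta$.

The form $R^f$ is the covariance of $f'(t)\zeta(f(t))$, where $\zeta$ is a smooth stationary Gaussian process of period $L_f$. The moments $\E\zeta^2$ and $\E\zeta'^2$ are bounded uniformly in $n$. Let $\varphi(t)$ be $\av{f'}t$ plus a $T$-periodic trigonometric polynomial, and let $R^d$ be the covariance of $f'\zeta(f)-\varphi'\zeta(\varphi)$. Choose $\varphi$ so close to $f$ in the $C^2$ norm that it is a clock map with $\max\varphi'\leqslant2\max f'$ and, for all large $n$,
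\begin{equation}
\label{eq:close}
 |\Delta_\varphi-\Delta_f|\leqslant\varepsilon,\qquad
 |\av{\varphi'^2}-\av{f'^2}|\leqslant\varepsilon,\qquad
 e(R^d)\leqslant\varepsilon^2L,\qquad
 \tr\rho_0^fH^\varphi\leqslant\varepsilon L .
\end{equation}
The last inequality can be arranged by Lemma~\ref{lem:energy}, applied to $f\circ\varphi^{-1}$. Put $R\coloneqq\varepsilon R^f+(1+1/\varepsilon)R^d$. Then $e(R)\leqslant c_1\varepsilon L$, and the inequality $(a+b)^2\leqslant(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ shows that $R^\varphi\leqslant R^f+R$.

Let $\nu\coloneqq(\lambda^2-c_2\varepsilon)^{1/2}$ and $\theta\coloneqq\nu/(4\max f')$, and set
\begin{equation}
 M\coloneqq V_\nu-V_0^\varphi-(1-\eta)R^\varphi+(1-\eta)R .
\end{equation}
By Lemma~\ref{lem:energy} and \eqref{eq:close}, the constant $c_2$ can be chosen so that the hypothesis of \eqref{eq:code} holds. For all sufficiently large $P$ we have $\theta\geqslant\Theta$, and Lemma~\ref{lem:conformal} gives $V_\nu\geqslant V_\theta^\varphi\geqslant V_\Theta^\varphi$. So $M$ is a noise form.

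The state $\mathcal{N}_M(\sigma)$ is obtained from
\[
 \rho\coloneqq\mathcal{N}_{V_\nu-V_0^\varphi}(\rho_0^f)
\]
by adding the noise form $(1-\eta)(R^f+R-R^\varphi)$. Its entropy is therefore at least $S(\rho)$. To estimate $S(\rho)$, let $\rho'\coloneqq\mathcal{N}_{V_\theta^\varphi-V_0^\varphi}(\rho_0^f)$. The channel in this definition adds phase-insensitive noise to each mode of the clock $\varphi$ and maps $\rho_0^\varphi$ to $\rho_\theta^\varphi$. By Lemma~\ref{lem:moe}, $S(\rho')\geqslant S(\rho_\theta^\varphi)$. The channel $\mathcal{N}_{V_\nu-V_\theta^\varphi}$ maps $\rho'$ to $\rho$ and $\rho_\theta^\varphi$ to $\rho_\nu$. Monotonicity of the relative entropy and \eqref{eq:gibbs} now give
\begin{equation}
 D(\rho\,\|\,\rho_\nu)\leqslant D(\rho'\,\|\,\rho_\theta^\varphi)
 \leqslant\frac1\theta\tr(\rho'-\rho_\theta^\varphi)H^\varphi
 =\frac1\theta\tr\rho_0^fH^\varphi\leqslant\frac{\varepsilon L}{\theta}.
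\end{equation}
Also, $\tr(\rho-\rho_\nu)H=L(\Delta_f-\Delta_\varphi+o(1))$. Using \eqref{eq:gibbs} once more, we find that for large $P$
\begin{equation}
 \frac{S(\rho)}{L}\geqslant\frac{\pi\nu}{6}-\frac{\varepsilon}{\nu}-\frac{\varepsilon}{\theta}-o(1)
 \geqslant\frac{\pi\lambda}{6}-\frac{c_3\varepsilon}{\sqrt P}-o(1).
\end{equation}
By \eqref{eq:code}, $\limsup_{P\to\infty}\sqrt P\,(C^*-C)\leqslant c_3\varepsilon$. Since $\varepsilon$ was arbitrary, (i) is proved. \qed

\subsection{Necessity: proof of (iii)}

Let $\Theta=0$, so that $C^*=\pi\lambda/6$. We show that the last term of \eqref{eq:converse} is bounded away from zero, uniformly over $m$, over the ensembles, and over large $n$.

\textit{Step 1: a test function.}
We use the following theorem of Horn and FitzGerald \cite{horn,fitzgerald}. Let $F$ be a smooth real function on an open interval, with $F'>0$. Suppose that
\begin{equation}
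\label{eq:horn}
 \iint\ln\frac{F(x)-F(y)}{x-y}\,\psi(x)\psi(y)\,dx\,dy\geqslant0
\end{equation}
for all smooth real $\psi$ with compact support and zero integral. Then $F$ continues analytically to an injective map of the upper half-plane into itself.

Take $F(e^{2\pi\lambda t})=f(t)$ on $(0,\infty)$. If \eqref{eq:horn} held, then by reflection $F$ would be injective and holomorphic on $\mathbb{C}\setminus(-\infty,0]$. This domain is the conformal image of $\Sigma_\lambda$ under $z\mapsto e^{2\pi\lambda z}$, so the hypothesis of (iii) would be contradicted. Hence \eqref{eq:horn} fails. Integrating by parts, we obtain a smooth, compactly supported $h$ with
\begin{equation}
\label{eq:violation}
 \frac{1}{4\pi}\iint\Big[\frac{f'(t_1)f'(t_2)}{(f(t_1)-f(t_2))^2}-\frac{\pi^2\lambda^2}{\sinh^2\pi\lambda(t_1-t_2)}\Big]h(t_1)h(t_2)\,dt_1dt_2<0 .
\end{equation}

\textit{Step 2: many commuting observables.}
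The kernel of $V_0^f$ is the symmetric part of \eqref{eq:twopoint}. By Poisson summation, the kernel of $V_\lambda$ is the finite-part distribution
\begin{equation}
\label{eq:thermalkernel}
 -\frac{1}{4\pi}\sum_{j\in\mathbb{Z}}\frac{\pi^2\lambda^2}{\sinh^2\pi\lambda(t_1-t_2+jL)}-\frac{\lambda}{2L}.
\end{equation}
Dropping the last term gives a form $\widetilde V_\lambda\geqslant V_\lambda$. As $n\to\infty$, the numbers $\widetilde V_\lambda(h)$ and $V_0^f(h)$ converge, and their difference tends to the negative number \eqref{eq:violation}.

Fix a large integer $p$, and consider the $q\coloneqq\lfloor n/p\rfloor$ translates $h(t-jpT)$, $1\leqslant j\leqslant q$. Their supports are disjoint, so the corresponding observables commute by \eqref{eq:ccr}. Both forms are invariant under translation by $T$. Off the diagonal, both kernels are $O(d^{-2})$ uniformly in $n$, where $d$ is the distance on the circle. In the two Gram matrices of the translates, the absolute off-diagonal row sums are therefore $O(p^{-2})$. It follows that there are $p$ and $\delta\in(0,1)$ such that, for all large $n$,
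\begin{equation}
\label{eq:gap}
 V_\lambda\leqslant(1-\delta)V_0^f\quad\text{on the span of the translates.}
\end{equation}
Choose a basis of this span that is orthonormal for $V_0^f$.

\textit{Step 3: reduction to a classical channel.}
Over $m$ windows we have $Q\coloneqq mq$ commuting observables. Their values on the input form a random vector $X$, whose law depends on the letter $x$. Their values on the bath form a standard Gaussian vector $Z$, independent of $(x,X)$. On the output, and on the lost part of the beam, their values are
\begin{equation}
 Y=\sqrt\eta\,X+\sqrt{1-\eta}\,Z,\qquad W=\sqrt{1-\eta}\,X-\sqrt\eta\,Z .
\end{equation}
In the state $\rho_\lambda^{\otimes m}$, the same observables are centered Gaussian with covariance at most $(1-\delta)I$, by \eqref{eq:gap}. Write $D\coloneqq D(\bar\rho\,\|\,\rho_\lambda^{\otimes m})$. Monotonicity under measurement and the variational formula for the relative entropy give, for a sufficiently small $\kappa=\kappa(\delta)>0$,
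\begin{equation}
 \kappa\,\E|Y|^2\leqslant D-\frac Q2\ln\big(1-2\kappa(1-\delta)\big)\leqslant D+\kappa Q(1-\delta/2).
\end{equation}
Since $\E|Y|^2=\eta\,\E|X|^2+(1-\eta)Q$, we conclude that
\begin{equation}
\label{eq:alternative}
 D\geqslant\kappa\delta Q/4\qquad\text{or}\qquad\E|X|^2\leqslant(1-\delta/4)Q .
\end{equation}

\textit{Step 4: the second alternative forces output entropy.}
Measuring $W$ decomposes $\rho_x$ into an ensemble, whose accessible information is at most $S(\rho_x)$ by Holevo's bound. With the chain rule, this gives
\begin{equation}
\label{eq:chain}
 \E\,S(\rho_x)\geqslant I(Y;W\,|\,x)\geqslant\sum_{j=1}^QI(Y_j;W_j\,|\,\mathcal{F}_j),
\end{equation}
where $\mathcal{F}_j$ is generated by $x$ and $(Y_i,W_i)_{i<j}$. Equivalently, it is generated by $x$ and $(X_i,Z_i)_{i<j}$. Given $\mathcal{F}_j$, the variable $Z_j$ is still standard Gaussian and independent of $X_j$.

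Let $\iota$ be the infimum of $I(Y_1;W_1)$ over all laws of $X_1$ with $\E X_1^2\leqslant1-\delta/8$. These laws form a weakly compact set and mutual information is weakly lower semicontinuous, so the infimum is attained. It is positive, because for each such law
\[
 \operatorname{Cov}(Y_1,W_1)=\sqrt{\eta(1-\eta)}\,(\operatorname{Var}X_1-1)\neq0 .
\]
Suppose that the second alternative in \eqref{eq:alternative} holds, and choose $j$ uniformly at random. By Markov's inequality, $\E[X_j^2\,|\,\mathcal{F}_j]\leqslant1-\delta/8$ with probability at least $\delta/8$. Then \eqref{eq:chain} gives $\E\,S(\rho_x)\geqslant\iota\delta Q/8$.

In both cases $D+\E\,S(\rho_x)\geqslant c_0Q$, where $c_0\coloneqq\min\{\kappa\delta/4,\,\iota\delta/8\}>0$. Since $Q/(mL)\to1/(pT)$, inequality \eqref{eq:converse} yields $C\leqslant C^*-c_0/(pT)$. This completes the proof of Theorem~\ref{thm:capacity}. \qed

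\section{Concluding remarks}

Our comparison of the twins concerns high power, and Theorem~\ref{thm:reversal} shows that the power required in Theorem~\ref{thm:age} can grow without bound as $\Theta\to0$. We have not determined the capacity below the conformal threshold. That problem appears to require a version of the results of \cite{adesso} in which the channel and the energy are not diagonal in the same modes. For $\Theta>0$ we have shown only that the embedding condition is sufficient. The proof of (ii) uses only the weaker inequality $V_\lambda\geqslant\eta V_0^f+(1-\eta)V_\Theta^f$, for which we know no geometric description.

Smoothness of the motion matters here in a way that it does not classically. The quantity $\Delta_f$ diverges when the Doppler factor approaches a jump, so trips with instantaneous turnarounds are not covered, and it is open whether they change the constant term of \eqref{eq:age}. It would also be interesting to know whether the entanglement-assisted, private and quantum capacities obey similar laws, in which the motion enters at high power only through the ages of the twins.

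\end{document}
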